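# Imputing Demographic Disparities from a Surname Table with a Logarithmic Cutoff: Sharp Thresholds and Minimax Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Race imputation commonly relies on a table that lists a surname only if at least $\tau$ people in the training data hold it. The dual-bootstrap of Lu et al. (2024) cannot recover the unlisted surnames, and its authors leave open how much this matters. We determine how much any method can recover. We consider two races, a bounded outcome, and a correct Bayesian Improved Surname Geocoding (BISG) model with known, bounded geographic likelihood ratios. The primary sample has size $n$, is much smaller than the training sample, and satisfies $(\log n)/\tau\to c\in(0,\infty)$. Surnames with expected training count below $\ell\tau$ share one race probability, and the others are unrestricted. We find an explicit threshold $\ell_-<1$. Above it, the disparity can be estimated at a polynomial rate. Below it, no estimator asymptotically improves on the worst-case error of guessing zero. When geography is absent or satisfies an explicit bound, the minimax error and minimax confidence interval length are $n^{-\gamma+o(1)}$, with $\gamma$ in closed parametric form. The exponent first reaches $1/2$ at $\ell=(1+\sqrt c/\pi)^2$, where the worst-case coverage of the dual-bootstrap still tends to zero.

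## 1 Introduction

Audits of lending, health care and taxation often compare outcomes across races using records that omit race. A standard remedy is BISG, which combines a table of race by surname with a table of race by geolocation (Elliott et al., 2009). The imputed probabilities then serve as weights in a disparity estimate (Chen et al., 2019).

Lu et al. (2024) point out that these tables are themselves estimates. Their dual-bootstrap propagates this uncertainty by resampling both the training and the primary data. For surnames, they rebuild the training records from the published table. A footnote to their Section 5.1 identifies a gap: the Census Bureau pools all surnames held by fewer than 100 people into an "Other" row, which cannot be undone. They defer the consequences to future work.

Some of the lost information is recoverable. A surname whose expected count is somewhat below the cutoff is occasionally listed by chance, and such surnames can stand in for unlisted ones. But the expected counts are unknown, so inverse-probability weights are unavailable. How far below the cutoff can an analyst see?

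We study this question for binary race, bounded outcomes, a correct BISG model with known and bounded geographic likelihood ratios, and a training sample much larger than the primary sample. The cutoff $\tau$ and the primary sample size $n$ grow with $(\log n)/\tau\to c$. Surnames with expected count below $\ell\tau$ share a race probability, so a smaller $\ell$ means that more information lies beneath the cutoff. We make three contributions.

First, we locate the threshold for consistent estimation. It is an explicit number $\ell_-<1$, whereas the usual weighting estimator is inconsistent for every $\ell<1$.

Second, we prove an explicit lower bound $n^{-\gamma-o(1)}$ on the error of every estimator and the length of every uniformly valid confidence interval. We attain it without geography, and more generally when the geographic likelihood ratios and their reciprocals are at most $1/(1-e^{-c/2})$. The exponent rises continuously from $0$ at $\ell_-$ to $1/2$ at $\ell_+=(1+\sqrt c/\pi)^2$. As $c\to0$, this transition follows the semicircle distribution function.

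Third, we show that the worst-case coverage of the dual-bootstrap tends to zero up to a threshold strictly above $\ell_+$. Under the same geographic bound, there is thus a range in which it fails although valid intervals of length $n^{-1/2+o(1)}$ exist.

## 2 Related Work

Lu et al. (2024) prove that the dual-bootstrap is asymptotically normal for a logistic race model of fixed dimension. They assess its BISG version by simulation. Other work addresses unlisted surnames by bringing in more information: voter files (Imai et al., 2022), embeddings of a name's spelling (Dasanaike and Imai, 2026), or name lists and geographic patterns (Chasalow et al., 2026). Our lower bound describes the limit of the counts themselves. It also differs from the partial identification results of Kallus et al. (2022), because the disparity is identified throughout our model. To our knowledge, no minimax rate has been published for disparity estimation from a table with a cutoff.

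Our methods descend from work on unseen species. Oscillating weights on observed counts go back to Good and Toulmin (1956). Orlitsky et al. (2016) and Wu and Yang (2019) showed that they gain a logarithmic factor in effective sample size, and Jana et al. (2020) developed a related linear programming approach. The closest work is Polyanskiy and Wu (2019), who build on Donoho and Liu (1991). They show that the best linear estimator and the best two-point lower bound are convex duals, and they evaluate the resulting programs by complex analysis. We use this idea.

In their species problem, every positive count is observed. Here the weights must vanish on the first $\tau\asymp\log n$ counts, which leads to an extremal problem with a free boundary. Its explicit solution is our main technical contribution. The passage between entire functions and subharmonic envelopes is classical; see Saff and Totik (1997) for the polynomial case and Hörmander (1990) for the existence theorem we use.

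## 3 Setup and Notation

A population is a law of $(S,G,A,Y)$, with surname $S$, geolocation $G$, race $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Both $S$ and $G$ take finitely many values. Surnames are arbitrary labels, which we code as points of $[0,1]$. Write $p_s=\Pr(S=s)$, $e_s=\Pr(A=1\mid S=s)$ and $\bar e=\Pr(A=1)$. The estimand is
$$
\delta=\mathbb E[Y\mid A=1]-\mathbb E[Y\mid A=0]=\frac{\mathbb E[AY]-\bar e\,\mathbb E[Y]}{\bar e(1-\bar e)}. \tag{1}
$$

The training dataset contains $N$ i.i.d. copies of $(S,A)$. The analyst sees only its *table*. Each surname occurring at least $\tau$ times is listed with its two race counts, and the "Other" row gives the two race totals of everyone else. The analyst also sees an independent primary dataset of $n$ i.i.d. copies of $(S,G,Y)$ from the same population.

**Assumption 1 (BISG is correct).** $S$ and $G$ are independent given $A$, $\mathbb E[\operatorname{Cov}(A,Y\mid S,G)]=0$, and $\bar e\in[e_{\min},1-e_{\min}]$. The ratio $o(g)=\Pr(G=g\mid A=1)/\Pr(G=g\mid A=0)$ is known and lies in $[1/L,L]$.

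Writing $O=o(G)$, we then have
$$
\Pr(A=1\mid S,G)=q(e_S,O),\qquad q(e,o)=\frac{oe}{oe+1-e}.
$$
The case $L=1$ is imputation from surnames alone. Treating $o$ as known isolates the effect of the surname table.

**Assumption 2 (Rare surnames).** There is an unknown $e_0$ such that $e_s=e_0$ whenever $Np_s<\lambda_0$. We call these surnames *rare*.

Pooling only the rare surnames would be harmless. The table pools by realized counts, however, and $\lambda_0$ may be smaller than $\tau$.

**Assumption 3 (Asymptotics).** As $n\to\infty$,
$$
\frac{\log n}{\tau}\to c\in(0,\infty),\qquad \frac{\lambda_0}{\tau}\to\ell\in(0,\infty),\qquad \frac{N}{n\log^3n}\to\infty .
$$
The constants $L\ge1$ and $e_{\min}\in(0,1/2)$ are fixed.

Logarithmic cutoffs arise in privacy-preserving releases of counts (Korolova et al., 2009).

Let $\mathcal R_n$ be the minimax value of $\mathbb E|\hat\delta-\delta|$ over populations satisfying Assumptions 1 and 2. Fix $\alpha\in(0,1/2)$. Let $\mathcal L_n$ be the minimax expected length of an interval with coverage at least $1-\alpha$ for every such population. Procedures may be randomized and may depend on $\lambda_0$.

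## 4 Extrapolating Below the Cutoff

### 4.1 General Procedure

Ordinary imputation gives a surname's own row weight one if the surname is listed and zero otherwise. We replace this indicator by a function $h$ of the count, which vanishes below $\tau$ but may be large or negative. A surname with Poisson mean $\lambda$ then receives expected weight
$$
F(\lambda)=\mathbb E\,h(\operatorname{Poi}(\lambda)).
$$
The aim is to make $F$ close to one for all surnames that are not rare, while keeping $h$ small enough to control the variance. Lemma B.1 supplies such an $h$.

> **Algorithm 1: Extrapolated imputation**
>
> **Data:** the table, the primary dataset, $\eta\in(0,1)$, and $h$.
>
> 1. Let $\hat e$ be the share of race 1 in the table. Draw $N'\sim\operatorname{Poi}((1-\eta)N)$, and return $0$ if $N'>N$. Otherwise keep $N'$ randomly chosen people from the table and reapply the cutoff.
> 2. For a listed surname $s$, put $\bar o=\max(o,1)$ and let $\hat q_s(o)$ be the average of
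> $$\frac{oA_1}{\bar o}\sum_{j=1}^{\tau}\prod_{i=2}^{j}\Big(1-\frac{oA_i+1-A_i}{\bar o}\Big)$$
> over ordered $\tau$-tuples of its distinct holders. This depends only on its two race counts. For unlisted surnames put $\hat q_s=0$.
> 3. Let $h_j$ be $h$ evaluated at the count of $S_j$, so that $h_j=0$ if $S_j$ is unlisted. Choose $\hat e_0\in[0,1]$ to minimize
> $$\Big|\hat e-\frac1n\sum_j\{h_j\hat q_{S_j}(1)+(1-h_j)\hat e_0\}\Big|.$$
> 4. Impute $f_j=h_j\hat q_{S_j}(O_j)+(1-h_j)q(\hat e_0,O_j)$.
> 5. In (1), replace $\mathbb E[AY]$ by $n^{-1}\sum_j f_jY_j$, $\mathbb E[Y]$ by its sample mean, and $\bar e$ by $\hat e$ clipped to $[e_{\min},1-e_{\min}]$. Return the result clipped to $[-1,1]$.

Step 1 needs no suppressed data, because removing people cannot lift an unlisted surname above the cutoff. It produces exactly the table of $N'$ i.i.d. draws.

### 4.2 Minimax Rates

For $k\in[0,1)$, let $\varphi=\varphi_k\in(0,\pi/2)$ solve
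$$
(1-k)^2\Big(\tan\varphi+\frac{\varphi}{\cos^2\varphi}\Big)+2k(1-k)\varphi=\frac{2\pi}{c}. \tag{2}
$$
The left side increases from $0$ to $\infty$, so the solution is unique and continuous in $(c,k)$. Put $\psi=\arcsin(\sqrt k\sin\varphi)$ and
$$
\ell_k=\frac c{\pi^2}\Big(k\sin\varphi+\frac{(1-k)\varphi}{\cos\varphi}\Big)^2,\qquad
\rho_k=\frac{c\psi}{\pi}+\sqrt{ck\ell_k}\cos\psi-\log\frac{\sin(\varphi+\psi)}{\sin(\varphi-\psi)}. \tag{3}
$$
The limits of $\ell_k$ as $k\to0$ and $k\to1$ are
$$
\ell_-=\frac2\pi\,\frac{\varphi_0^2}{\varphi_0+\sin\varphi_0\cos\varphi_0}<1,\qquad
\ell_+=\Big(1+\frac{\sqrt c}{\pi}\Big)^2 .
$$
Define
$$
\gamma(c,\ell)=\begin{cases}0,&\ell\le\ell_-,\\ \rho_k/c,&\ell=\ell_k,\ 0<k<1,\\ 1/2,&\ell\ge\ell_+.\end{cases}
$$
Appendix A shows that $\gamma$ is well defined for all $\ell>0$, continuous, and nondecreasing in $\ell$. It lies strictly between $0$ and $1/2$ on $(\ell_-,\ell_+)$.

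**Theorem 1.** *Suppose Assumptions 1–3 hold. Write $\gamma=\gamma(c,\ell)$ and $\gamma_L=c^{-1}\log\{L/(L-1)\}$, with $\gamma_1=\infty$.*

*(a) If $\ell<\ell_-$, then $\mathcal R_n\to1$ and $\liminf\mathcal L_n\ge2(1-2\alpha)$.*

*(b) For every $\ell>0$, both $\mathcal R_n$ and $\mathcal L_n$ lie between $n^{-\gamma-o(1)}$ and $n^{-\min(\gamma,\gamma_L)+o(1)}$.*

*In particular, both decay polynomially whenever $\ell>\ell_-$. If $L\le1/(1-e^{-c/2})$, both equal $n^{-\gamma+o(1)}$.*

The constant estimator $0$ has worst-case error one, so part (a) says that the data are asymptotically of no use in the worst case. Appendix B proves the upper bound using Algorithm 1. Appendix C proves the lower bounds.

### 4.3 Comparison with the Dual-Bootstrap

Consider the BISG dual-bootstrap of Lu et al. (2024, Algorithm 2), with "Other" treated as one surname. If a resample misses a listed surname entirely, we let that surname keep its published probability. Let $I(x)=x-1-\log x$, and let $\ell_B>1$ solve $I(\ell_B)=c/2$. Since $I((1+x)^2)\le2x^2$ for $x\ge0$, we have $I(\ell_+)\le2c/\pi^2<c/2$. Hence
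$$
\ell_-<1<\ell_+<\ell_B .
$$

**Proposition 2.** *Under Assumptions 1–3, the BISG weighting estimator is not uniformly consistent if $\ell<1$. If $\ell<\ell_B$, the worst-case coverage of the dual-bootstrap percentile interval tends to zero.*

The proof is in Appendix D. The failure comes from pooling bias, which resampling reproduces in every draw.

## 5 Special Case: Large Cutoffs

The Census cutoff is large relative to the logarithm of a typical sample size. The exponent simplifies in that limit.

**Corollary 3.** *For every $x\in[-1,1]$,*
$$
\lim_{c\to0}\gamma\Big(c,\,1+\frac{2x\sqrt c}{\pi}\Big)=\frac1\pi\int_{-1}^x\sqrt{1-t^2}\,dt .
$$

The proof is in Appendix D. In units of counts, the transition runs from about $\tau-\frac2\pi\sqrt{\tau\log n}$ to about $\tau+\frac2\pi\sqrt{\tau\log n}$. At the cutoff itself, the limiting exponent is $1/4$.

Table 1 evaluates the thresholds at $\tau=100$ and $n=20{,}000$, the primary sample size in the application of Lu et al. (2024). The bound on $L$ in Theorem 1 is then about 20. These numbers are substitutions into asymptotic formulas and carry no finite-sample guarantee.

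| Threshold for $\lambda_0$ | Value | Meaning |
|---|---|---|
| $\ell_-\tau$ | 81 | Below this, no estimator is uniformly consistent |
| $\tau$ | 100 | Below this, BISG weighting is not uniformly consistent |
| $\ell_+\tau$ | 121 | From here, intervals of length $n^{-1/2+o(1)}$ exist |
| $\ell_B\tau$ | 135 | Below this, dual-bootstrap coverage can tend to zero |

*Table 1: Thresholds at $c=\log(20{,}000)/100$.*

## 6 Discussion

The counts in a surname table allow extrapolation below its cutoff, but only by about $\frac2\pi\sqrt{\tau\log n}$ when the cutoff is large. Uniform guarantees for rarer surnames require further information or assumptions, such as a model of spelling or geography known to be informative.

Several questions remain. Our bounds can differ when $L>1/(1-e^{-c/2})$, and we do not determine subpolynomial factors. The lower bound uses uninformative geography, so a fixed informative geography could permit faster rates. We treat the table as an independent sample, which for a full census requires a superpopulation interpretation. Finally, our weights come from an existence argument, and we have not studied their finite-sample performance.

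## Appendix A: The Extremal Problem

Throughout the appendices, $C$ denotes a constant independent of $n$ and of the population.

If $h$ is bounded and vanishes below $\tau$, then $F(z)=e^{-z}\sum_xh(x)z^x/x!$ is entire, vanishes to order at least $\tau$ at $0$, and satisfies
$$
|F(z)|\le\|h\|_\infty e^{|z|-\operatorname{Re}z}. \tag{4}
$$
This motivates the following problem. Let $\Phi(z)=c/2+|z|-\operatorname{Re}z$. Let $\mathcal U(c,\ell)$ consist of the subharmonic functions $u$ on $\mathbb C$ with
$$
u\le\Phi\ \text{ on }\mathbb C,\qquad u\le0\ \text{ on }[\ell,\infty),\qquad u(z)\le\log|z|+O(1)\ \text{ as }z\to0 .
$$
Define $\Gamma(c,\ell)=\sup\{\max(u(x),0):u\in\mathcal U(c,\ell),\ x>0\}$.

**Lemma A.1.** *(i) For $0<k<1$, $\Gamma(c,\ell_k)=\rho_k\in(0,c/2)$. This value is attained at some $x_1\in(0,\ell_k)$ by a function $u\in\mathcal U(c,\ell_k)$ that is continuous off $0$, harmonic near $x_1$, and equal to $\log|z|+O(1)$ near $0$.*

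*(ii) $\Gamma$ is jointly continuous, and $\Gamma=c\gamma$.*

**Proof.** We construct $u$ on a half-plane and transfer it by a conformal map.

*Step 1: Formulas.* Put $w_0=\tan\varphi$ and $w_1=\tan\psi<w_0$. Define the positive constants
$$
a=w_0^{-2},\quad b=w_1^{-2},\quad \beta=(b-a)\varphi\tan\varphi,\quad C_0=\frac{c(1+a)}{\pi^2(1+b)^2},\quad \kappa_0=\pi C_0(1+\beta).
$$
On $\mathbb H=\{\operatorname{Re}w>0\}$, using the principal arctangent, define
$$
J=\beta+(1-bw^2)\frac{\arctan w}{w},\qquad V=\frac{wJ}{1-bw^2}=\arctan w+\frac{\beta w}{1-bw^2},
$$
$$
\Lambda=\frac{C_0J^2}{1-aw^2},\qquad D=-\frac\pi V,\qquad K=\frac c\pi\arctan w+\frac{\kappa_0}{w}+\log\frac{w_0-w}{w_0+w},
$$
and $U=\operatorname{Re}(\Lambda D+K)$. Since $J(w_0)=0$, both $\Lambda$ and $\Lambda D$ are holomorphic on $\mathbb H$, and $\Lambda(w_0)=0$. The function $U$ is harmonic off $w_0$ and equals $\log|w-w_0|+O(1)$ near $w_0$.

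We use the identities $(1+a)/(1+b)=k$ and $(a+b)/(1+b)=1+k\cos2\varphi$. They give $\Lambda(0)=C_0(1+\beta)^2=\ell_k$ and $\kappa_0/w_1=\sqrt{ck\ell_k}\cos\psi$. Since $D(w_1)=0$, it follows that $U(w_1)=\rho_k$.

Partial fractions in $w^2$ give
$$
\Lambda D'=\pi C_0\frac{(1-bw^2)^2+\beta(1+bw^2)(1+w^2)}{w^2(1+w^2)(1-aw^2)}
=\frac{\kappa_0}{w^2}-\frac{c/\pi}{1+w^2}+\frac{2\sqrt a}{1-aw^2}=-K'.
$$
Here the last coefficient is $\pi C_0\{(b-a)^2+\beta(a+b)(1+a)\}/(1+a)$, which equals $2\cot\varphi=2\sqrt a$ by (2). Therefore
$$
2\,\partial_wU=D\Lambda'. \tag{5}
$$

*Step 2: Boundary values.* The formulas commute with conjugation, so it suffices to consider $w=i\sigma$ with $\sigma>0$.

For $\sigma<1$, we have $J=\beta+(1+b\sigma^2)T$, where $T=\operatorname{artanh}(\sigma)/\sigma\ge1$ is increasing. Thus $\Lambda>0$, $D$ is a positive multiple of $i$, and $U=0$. Since $a\beta=(b-a)\varphi\cot\varphi<b-a$,
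$$
\frac{d\log J}{d(\sigma^2)}\ge\frac{b}{1+\beta+b\sigma^2}>\frac a{1+a\sigma^2}.
$$
So $\Lambda$ increases from $\ell_k$ to $\infty$ with nonzero derivative.

For $\sigma>1$, we have $V=\pi/2+iy$ with $y=\operatorname{artanh}(1/\sigma)+\beta\sigma/(1+b\sigma^2)>0$. Also $\Lambda$ is a negative multiple of $V^2$, and $1+D=-\bar V/V$. Hence
$$
\operatorname{Im}\Lambda<0,\qquad \Lambda(1+D)=|\Lambda|,\qquad U=\Phi(\Lambda). \tag{6}
$$

Three limiting cases remain.

- As $w\to0$, $\Lambda D=-\kappa_0/w+O(|w|)$ and $U\to0$.
- As $w\to\infty$, $\Lambda\to-r_0$ with $r_0=C_0\pi^2b^2/(4a)$, while $D\to-2$ and $U\to\Phi(-r_0)$.
- As $w\to\pm i$, $|\Lambda|\to\infty$ and $\arg\Lambda\to0$. All of $\Lambda$, $\Lambda D$ and $U$ are $O(\log^2|w\mp i|)$.

Growth of this last order does not obstruct the maximum principle, because $\operatorname{Re}(w\mp i)^{-1/2}$ is a barrier.

*Step 3: $\Lambda$ is univalent.* Let $Q=\Lambda(1+D)$. On the boundary of the first quadrant, $\operatorname{Im}Q$ is zero on the real axis and for $\sigma>1$, and positive for $\sigma<1$. Its lower limits at $0$ and $\infty$ are nonnegative. By the maximum principle,
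$$
\operatorname{Im}Q>0\quad\text{in the open first quadrant.} \tag{7}
$$
The function $Q$ continues analytically across $\{i\sigma:\sigma>1\}$ and is real there, so (7) forces $Q'\ne0$ there. By (6), $|\Lambda(i\sigma)|$ therefore decreases strictly from $\infty$ to $r_0$.

The boundary values of $\Lambda$ thus trace the slit $[\ell_k,\infty)$ once in each direction, and trace once a simple curve
$$
\Sigma=\{re^{\pm i\vartheta(r)}:r\ge r_0\},\qquad \vartheta(r_0)=\pi,\quad 0<\vartheta(r)<\pi\ \text{ for }r>r_0 .
$$
Let $\Omega$ be the side of $\Sigma$ containing $0$, with the slit removed, and let $E$ be the other side.

By Step 2, $\Lambda$ omits a neighborhood of some large negative number $z_0\in E$. Apply the argument principle to $1/(\Lambda-z_0)$, which is continuous on the closure of $\mathbb H$ in the Riemann sphere. The two passes along the slit cancel. So $\Lambda$ takes each value in $\Omega$ once and no value in $E$.

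By the open mapping theorem, $\Lambda$ takes no value on $\Sigma$. Nor does it take a value on the slit, since nearby values in $\Omega$ would then have a second preimage near $\partial\mathbb H$. Hence $\Lambda:\mathbb H\to\Omega$ is conformal. It maps the first quadrant onto the lower half of $\Omega$, and it decreases on $(0,\infty)$ from $\ell_k$ to $-r_0$.

*Step 4: An admissible function.* Set $u=U\circ\Lambda^{-1}$ on $\Omega$, $u=0$ on the slit, and $u=\Phi$ on $\bar E$. By Step 2, $u$ is continuous off $0$. It is harmonic on $\Omega\setminus\{0\}$ and equals $\log|z|+O(1)$ near $0$. By (5), $u_x-iu_y=D$ on $\Omega\setminus\{0\}$.

On $\Sigma\setminus\{-r_0\}$, (6) gives $D=|z|/z-1=\Phi_x-i\Phi_y$. So $u$ is $C^1$ across this curve, and it is subharmonic there because $\Phi$ is. On the lower side of the open slit, $u_y=-\operatorname{Im}D<0$. By symmetry $u\ge0$ near each point of the open slit, which gives the sub-mean-value inequality there. The points $\ell_k$ and $-r_0$ are removable by continuity. Thus $u$ is subharmonic on $\mathbb C$.

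To prove $u\le\Phi$, put $W=u+\operatorname{Re}z$. In the lower half of $\Omega$, (7) gives $\partial_\vartheta W(re^{i\vartheta})=-\operatorname{Im}Q<0$. So $W$ strictly increases along each circle as one moves away from the positive axis.

- If $r\ge r_0$, the circle reaches $\Sigma$, where $W=c/2+r$.
- If $r<r_0$, it reaches $-r=\Lambda(w)$ with $w>w_0$. There $0<V<\pi/2$, since $V$ increases from $0$ to $\pi/2$ on $(w_0,\infty)$. Hence $\frac d{dr}W(-r)=\pi/V-1\ge1$, and integrating up to $r_0$ gives $W(-r)\le c/2+r$.

Therefore $u\le\Phi$, with strict inequality on the positive axis.

Finally, $V>0$ on $(0,w_1)$ and $V<0$ on $(w_1,w_0)$. With $x_1=\Lambda(w_1)$, it follows that $u$ strictly increases on $(0,x_1)$ and strictly decreases to zero on $(x_1,\ell_k)$. Its maximum on the positive axis is $\rho_k\in(0,c/2)$.

*Step 5: Maximality.* Let $\tilde u\in\mathcal U(c,\ell_k)$. The function $\tilde u\circ\Lambda-U$ is subharmonic off $w_0$ and bounded above near $w_0$, so it extends subharmonically. By Step 2, its upper limit is at most zero at every boundary point except $\pm i$, where it is bounded above by $O(\log^2|w\mp i|)$. It is therefore nonpositive, and $\tilde u\le u$ on $\Omega$. This proves (i).

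*Step 6: The remaining values.* As $k\to0$, $(\ell_k,\rho_k)\to(\ell_-,0)$. As $k\to1$, (2) gives $\varphi\to\pi/2$ and $(1-k)/\cos\varphi\to2/\sqrt c$. Then $\psi\to\pi/2$ and $\tan\psi/\tan\varphi\le\cos\varphi/\sqrt{1-k}\to0$. So $(\ell_k,\rho_k)\to(\ell_+,c/2)$.

The function $\Gamma(c,\cdot)$ is nondecreasing, takes values in $[0,c/2]$, and by (i) takes every value in $(0,c/2)$. It is therefore continuous, equal to $0$ for $\ell\le\ell_-$, and equal to $c/2$ for $\ell\ge\ell_+$. Consequently the numbers $\ell_k$ lie in $(\ell_-,\ell_+)$, and by continuity they fill this interval. Thus $\Gamma=c\gamma$.

If $c'>c$, subtracting $(c'-c)/2$ maps $\mathcal U(c',\ell)$ into $\mathcal U(c,\ell)$. So $\Gamma$ is $\tfrac12$-Lipschitz in $c$, and hence jointly continuous. ∎

## Appendix B: Proof of the Upper Bound

### B.1 Constructing the Weights

We use Theorem 4.4.2 of Hörmander (1990) in one variable. If $\phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial v=g$ has a solution with
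$$
\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}.
$$

**Lemma B.1.** *Fix $k,\eta\in(0,1)$ and put $\rho'=\rho_k-\eta\ell_k$. For large $\tau$, there is a function $h$ vanishing below $\tau$ for which $F$ increases from $0$ to $1$ on $[0,\infty)$ and*
$$
1-F(\lambda)\le e^{-(\rho'-o(1))\tau}\quad\text{for }\lambda\ge(1+\eta)\ell_k(\tau+1),
$$
$$
|1-h(x)|\le H(1+\eta)^{-x/2}\quad\text{for all }x\ge0,\qquad H=e^{(c/2-\rho'+o(1))\tau}.
$$

**Proof.** Take $u$ and $x_1$ from Lemma A.1, and put $m=\lceil\tau/2\rceil$. On a small disc around $x_1$, write $u=\operatorname{Re}\Psi$ with $\Psi$ holomorphic. Let $\chi$ be a smooth cutoff supported in that disc and equal to one near $x_1$.

Apply Hörmander's theorem with $g=e^{m\Psi}\bar\partial\chi$ and $\phi=2mu+2\log|z-x_1|$. The integral $\int|g|^2e^{-\phi}$ does not depend on $m$. The solution $v$ is holomorphic near $x_1$, and the singular weight forces $v(x_1)=0$. So $f=\chi e^{m\Psi}-v$ is entire and satisfies
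$$
|f(x_1)|=e^{m\rho_k},\qquad \int|f|^2e^{-2mu}(1+|z|^2)^{-3}\le C .
$$
Since $u=\log|z|+O(1)$ at zero, $f$ vanishes there to order at least $m$. Averaging over discs of radius $1/m$ gives
$$
|f(z)|\le Cm(1+|z|)^3\exp\Big(m\sup_{|z'-z|\le1/m}u(z')\Big).
$$
This has three consequences.

1. Everywhere, $|f|\le Cm(1+|z|)^3e^{m\Phi}$, because $\Phi$ is Lipschitz.
2. On compact subsets of $[\ell_k,\infty)$, $|f|\le e^{o(m)}$, because $u$ is continuous.
3. Within distance $1/m$ of $x_1$, Cauchy's estimate gives $|f'|\le Cm^2e^{m\rho_k}$. So $|f|\ge e^{m\rho_k}/2$ on a real interval of length $1/(Cm^2)$ around $x_1$.

With $z=\lambda/\{2m(1+\eta)\}$, define the entire function
$$
B(\lambda)=f(z)\,\overline{f(\bar z)}\,e^{-2m\eta z}=e^{-\lambda}\sum_jb_j\frac{\lambda^j}{j!}.
$$
It is nonnegative on the real axis, and $b_j=0$ for $j<\tau$. By item 1,
$$
|e^\lambda B(\lambda)|\le Cm^2(1+|z|)^6e^{mc+|\lambda|/(1+\eta)}.
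$$
Cauchy's estimate at radius $(1+\eta)j$ yields
$$
|b_j|\le Cm^2(1+j)^7e^{mc}(1+\eta)^{-j}. \tag{8}
$$

By item 3, $Z:=\int_0^\infty B(\lambda)\,d\lambda=\sum_jb_j\ge e^{(\rho'-o(1))\tau}$. The part of this integral with $z\ge\ell_k$ is at most $e^{o(\tau)}$. To see this, use item 2 up to $z=\ell_k+c/(2\eta)$ and item 1 beyond it.

Set $h(x)=Z^{-1}\sum_{j<x}b_j$. Then $F(0)=0$ and $F'=B/Z$, which proves the claims about $F$. Summing (8) over $j\ge x$ proves the bound on $1-h$. ∎

### B.2 Bounding the Error

The upper bound for $\mathcal R_n$ is trivial if $\gamma=0$. Otherwise fix $\varepsilon>0$. By Lemma A.1, we can choose $k$ and $\eta$ with
$$
(1+\eta)\ell_k<(1-\eta)\ell,\qquad \rho'>c\gamma-\varepsilon .
$$
Run Algorithm 1 with the weights of Lemma B.1.

The event $N'>N$ has exponentially small probability in $N$, and the error is at most two. We may therefore analyze a Poisson table. Its surname counts $X_s$ are independent with means $\lambda_s=(1-\eta)Np_s$. Write $F_S=F(\lambda_S)\in[0,1]$. For every surname that is not rare,
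$$
1-F_S\le b_n:=e^{-(\rho'-o(1))\tau}.
$$

The kernel in Step 2 takes values in $[0,L]$. Given $X_s\ge\tau$, summing a geometric series gives
$$
\mathbb E[\hat q_s(o)\mid X_s]=q(e_s,o)(1-t^\tau),\qquad t=1-\frac{oe_s+1-e_s}{\bar o}\in[0,1-1/L].
$$
Call this conditional mean $q_s^\tau(o)$, and note that $q_s^\tau(1)=e_s$. A U-statistic of order $\tau$ on $x$ observations has variance at most $\tau/x$ times that of its kernel (Hoeffding, 1948). We also have $\mathbb E[1/(X_s+1)]\le1/\lambda_s$ and $H\ge1$. Lemma B.1 therefore gives
$$
\mathbb E\{1-h(X_s)\}^2\le H^2e^{-\eta\lambda_s/(1+\eta)}\le\frac{CH^2}{\lambda_s},\qquad
\mathbb E\{h(X_s)\hat q_s(o)-q^\tau_s(o)\}^2\le\frac{C\tau H^2}{\lambda_s}. \tag{9}
$$

Consider the statistics
$$
T_1=\frac1n\sum_jh_j\hat q_{S_j}(O_j)Y_j,\qquad T_2(e)=\frac1n\sum_j(1-h_j)q(e,O_j)Y_j,
$$
$$
T_3=\hat e-\frac1n\sum_jh_j\hat q_{S_j}(1),\qquad T_4=\frac1n\sum_j(1-h_j),
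$$
and denote their means by $t_1,t_2(e),t_3,t_4$.

Given the table, each average has variance at most $CH^2/n$. Its conditional mean is a sum of independent contributions from the surnames. By (9), that sum has variance at most $\sum_sp_s^2C\tau H^2/\lambda_s\le C\tau H^2/N$. Since also $\operatorname{Var}\hat e\le1/N$,
$$
\mathbb E|T_i-t_i|\le CH/\sqrt n .
$$
The same bound applies to the derivative $T_2'(e)$, because $0\le\partial_eq\le L$. Since $T_2(0)=0$, integration over $e$ gives $\mathbb E\sup_e|T_2(e)-t_2(e)|\le CH/\sqrt n$.

Assumption 1 gives $\mathbb E[AY]=\mathbb E[q(e_S,O)Y]$. Also $t_3=\mathbb E[(1-F_S)e_S]$ and $t_4=\mathbb E[1-F_S]$. Separating the rare surnames from the others gives
$$
|\mathbb E[AY]-t_1-t_2(e_0)|\le b_n+(1-1/L)^\tau,\qquad |t_3-e_0t_4|\le b_n .
$$
Since $\hat e_0$ minimizes $|T_3-eT_4|$ over $[0,1]$,
$$
t_4|\hat e_0-e_0|\le2b_n+2|T_3-t_3|+3|T_4-t_4| .
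$$
Moreover, $|t_2(\hat e_0)-t_2(e_0)|\le Lt_4|\hat e_0-e_0|$.

Algorithm 1 estimates $\mathbb E[AY]$ by $T_1+T_2(\hat e_0)$, and (1) is Lipschitz when $\bar e\in[e_{\min},1-e_{\min}]$. Hence
$$
\mathbb E|\hat\delta-\delta|\le C\Big\{b_n+\frac H{\sqrt n}+(1-1/L)^\tau\Big\}\le n^{-\min(\gamma-\varepsilon/c,\ \gamma_L)+o(1)} .
$$
Letting $\varepsilon\to0$ proves the bound on $\mathcal R_n$. By Markov's inequality, an estimator with worst-case error $r$ gives the valid interval $\hat\delta\pm r/\alpha$. So $\mathcal L_n\le2\mathcal R_n/\alpha$. ∎

## Appendix C: Proof of the Lower Bounds

### C.1 A Nearly Invisible Signed Measure

Write $P_\lambda(t)=e^{-\lambda}\lambda^t/t!$. For a signed measure $\nu$, let $\|\nu\|$ be its total variation norm and put $\Delta(t)=\int P_\lambda(t)\,d\nu(\lambda)$.

**Lemma C.1.** *Fix $\ell',\varepsilon>0$. There are constants $c'>c$ and $R$ such that, for large $\tau$, some signed measure $\nu$ on $[\ell'\tau,R\tau]$ satisfies*
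$$
\|\nu\|\le1,\qquad \sum_{t\ge\tau}|\Delta(t)|\le\zeta:=e^{-c'\tau/2},\qquad d:=\int d\nu\ge e^{-(\Gamma(c,\ell')+\varepsilon)\tau}.
$$
*If $\ell'<\ell_-$, one can arrange that $d\to1$.*

**Proof.** Let $h$ range over bounded functions vanishing below $\tau$. The function $\int(1-F)\,d\nu+\zeta\|h\|_\infty$ is convex and norm-continuous in $h$. It is affine and continuous in $\nu$ on the weak-star compact unit ball. By Sion's (1958) minimax theorem, the maximum over $\nu$ and the infimum over $h$ commute.

The infimum over $h$ is $\int d\nu$ if $\sum_{t\ge\tau}|\Delta(t)|\le\zeta$, and $-\infty$ otherwise. So the largest feasible $d$ equals $\inf_hd_h$, where
$$
d_h=\sup_{[\ell'\tau,R\tau]}|1-F|+\zeta\|h\|_\infty .
$$

We first record a consequence of the definition of $\Gamma$. Fix $\eta\in(0,1)$, $\ell_1>0$ and $R\ge\ell_1+c'/(2\eta)$. Suppose $g$ is entire, vanishes to order at least $\tau$ at zero, is bounded by one on $[\ell_1,R]$, and satisfies $|g(z)|\le e^{\tau(c'/2+|z|-\operatorname{Re}z)}$. Then
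$$
\tilde u((1+\eta)z)=\tau^{-1}\log|g(z)|-\eta(\operatorname{Re}z-\ell_1)
$$
defines a member of $\mathcal U(c'+2\eta\ell_1,(1+\eta)\ell_1)$. Here the linear term makes $\tilde u$ nonpositive for real $z>R$. Thus, for $x>0$,
$$
\tau^{-1}\log|g(x)|\le\Gamma\big(c'+2\eta\ell_1,(1+\eta)\ell_1\big)+\eta(x-\ell_1). \tag{10}
$$

For the first claim, we may suppose $d_h\le1/2$, so that $F(\ell'\tau)\ge1/2$. Since $\Pr(\operatorname{Poi}(\lambda)\ge\tau)\le\lambda^\tau/\tau!$, we have $|F(x\tau)|\le(e^{1+c'/2}x)^\tau$. This is at most $1/4$ for $x$ below a fixed constant. Telescoping along a fixed number of the points $(1-\eta)^j\ell'$ gives some $x\le\ell'$ with
$$
|F(x\tau)-F((1-\eta)x\tau)|\ge1/C .
$$
By (4), the function $g(z)=\{F(\tau z)-F((1-\eta)\tau z)\}/(2d_h)$ satisfies the hypotheses of (10) with $\ell_1=\ell'/(1-\eta)$. Hence
$$
d_h\ge C^{-1}\exp\{-\tau\,\Gamma(c'+2\eta\ell_1,(1+\eta)\ell_1)\}.
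$$
Continuity of $\Gamma$ proves the claim once $\eta$ and $c'-c$ are small.

For the second claim, choose $\ell_1\in(\ell',\ell_-)$. Since $\ell_-$ is continuous in $c$, we can take $\eta$ and $c'-c$ so small that the $\Gamma$ term in (10) vanishes. We may suppose $d_h\le1$. Applying (10) to $g(z)=F(\tau z)/2$ at $x=\ell'$ gives
$$
d_h\ge1-|F(\ell'\tau)|\ge1-2e^{-\eta(\ell_1-\ell')\tau}. \qquad ∎
$$

### C.2 Two Random Populations

All populations below have one geolocation, so they are allowed for every $L$.

If $\gamma=1/2$, take two equally likely surnames, one for each race. Let $Y$ be Bernoulli with mean $1/2$ in race 0 and mean $1/2\pm\varepsilon n^{-1/2}$ in race 1. For small $\varepsilon$, the usual two-point argument bounds both $\mathcal R_n$ and $\mathcal L_n$ below by $n^{-1/2}/C$.

Assume from now on that $\gamma<1/2$. Take $\eta$ and $\varepsilon$ small, and put $\ell'=(1+3\eta)\ell$. We use two choices of constants:

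- For part (a), require $\ell'<\ell_-$ and put $\kappa=\kappa'=1/2$.
- For part (b), require $\Gamma(c,\ell')+\varepsilon<c/2$ and put $\kappa=1/\tau$, $\kappa'=0$.

Take $\nu$ from Lemma C.1 and multiply it by $1-2/\tau$. Keep the notation $d$ and $\Delta$, and put $\xi=d\nu/d|\nu|\in\{-1,1\}$. Choose a constant $R'\ge\max(R,2)$ with $\Pr(\operatorname{Poi}(R\tau)\ge R'\tau-1)\le e^{-c'\tau}$ for large $\tau$.

Let $\mu_1$ be uniform on $[\tau,2R'\tau]$, with mass $1-\|\nu\|-1/\tau\ge1/\tau$. Let $\mu_2$ put mass $1/\tau$ at $1$. Then $\mu=|\nu|+\mu_1+\mu_2$ is a probability measure. Put
$$
\bar N=(1+\eta)(N+n),\qquad \omega=\frac n{N+n}.
$$

Fix $\theta\in\{-1,1\}$. Generate surnames with intensities $\lambda_s$ from a Poisson process of intensity $\bar N\lambda^{-1}\mu(d\lambda)$. Give each an independent uniform label and independent fair signs $\sigma_s,\sigma_s'$. Assign its race probability and outcome sign according to the component of $\mu$ that produced it:

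| Component | $e_s$ | $y_s$ |
|---|---|---|
| Signal, $\lvert\nu\rvert$ | $1/2+\kappa\sigma_s$ | $\theta\sigma_s\xi(\lambda_s)$ |
| $\mu_1$ | $1/2+\kappa'\sigma_s$ | $\sigma_s'$ |
| $\mu_2$ | $1/2$ | $\sigma_s'$ |

Set $p_s=\lambda_s/\sum_{s'}\lambda_{s'}$ and $Y=(1+y_S)/2$. Since $Y$ is a function of $S$, the covariance condition in Assumption 1 holds.

For any function $g$ of the marks with $|g|\le1$, the sum $\sum_s\lambda_sg$ has variance at most $C\bar N\tau$. Apply this to $g=1$, $2e_s-1$, $y_s$ and $(2e_s-1)y_s$. We obtain $\sum_s\lambda_s/\bar N\to1$ and $\bar e\to1/2$ in probability, and
$$
\delta=2\kappa d\,\theta+O_P\big(\sqrt{\tau/N}\big)=2\kappa d\,\{\theta+o_P(1)\}. \tag{11}
$$
With probability tending to one, $Np_s\ge\lambda_s/(1+2\eta)$ for all $s$. On that event no signal surname is rare. In part (a), no surname from $\mu_1$ is rare either. All rare surnames then have $e_s=1/2$, so Assumption 2 holds.

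### C.3 The Data Cannot Distinguish Them

Give the analyst Poisson samples. Surname $s$ has $X_s\sim\operatorname{Poi}((1-\omega)\lambda_s)$ training records and, independently, $M_s\sim\operatorname{Poi}(\omega\lambda_s)$ primary records. With probability tending to one, the totals exceed $N$ and $n$. Subsampling as in Algorithm 1 then produces the original experiment. So it suffices to show that the two laws of the Poisson data have total variation distance $o(1)$.

Call a surname *seen* if $M_s\ge1$. Let $\mathcal O$ record the label, $M_s$ and $y_s$ of each seen surname, along with its race counts if it is listed. The data consist of $\mathcal O$, the rows of the unseen listed surnames, and the "Other" row.

*The "Other" row.* Write this row as $B+W+W'$. Here $B$ comes from seen surnames, $W$ comes from unseen surnames of component $\mu_2$ with $X_s=1$, and $W'$ is the remainder. The following three objects are independent: $(\mathcal O,B)$, $W$, and the pair consisting of $W'$ and the unseen listed rows. The laws of the last two, and the marginal law of $B$, do not depend on $\theta$.

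The expected number of seen surnames is at most $\bar N\omega=(1+\eta)n$. So each coordinate of $B$ has variance at most $C\tau^2n$. The coordinates of $W$ are independent Poisson variables with means at least $N/(6\tau)$. Shifting a $\operatorname{Poi}(\lambda)$ variable by one changes its law by at most $\lambda^{-1/2}$ in total variation.

Replacing $B$ by an independent copy $B'$ therefore changes the law of the data by at most
$$
C\,\mathbb E\|B-B'\|_1\sqrt{\tau/N}\le C\sqrt{\tau^3n/N}\to0 .
$$
After this replacement, everything except $\mathcal O$ is independent of $\mathcal O$ and has a law free of $\theta$.

*The seen surnames.* Under each hypothesis, $\mathcal O$ is a Poisson process. Its unlisted part does not depend on $\theta$, because $y_s$ is a fair sign independent of $(\lambda_s,X_s,M_s)$.

For the listed part, consider the mark with $X_s=x\ge\tau$, $M_s=m\ge1$, race-1 count $j$ and outcome sign $y$. Put $t=x+m$ and
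$$
a_{t,m}=\frac{\bar N}{2t}\binom tm\omega^m(1-\omega)^{t-m},\qquad\text{so that}\qquad \sum_{m\ge1}a_{t,m}\le\bar N\omega/2\le Cn .
$$
Let $b_\pm$ be the mass functions of $\operatorname{Bin}(x,1/2\pm\kappa)$. Let $\bar b$ be the average of the mass functions of $\operatorname{Bin}(x,1/2\pm\kappa')$. Since $P_\lambda(t)/\lambda=P_\lambda(t-1)/t$, the two intensities $\iota_\pm$ at this mark satisfy
$$
|\iota_+-\iota_-|=a_{t,m}\,|b_+(j)-b_-(j)|\,|\Delta(t-1)|,\qquad
\iota_\pm\ge a_{t,m}\,\bar b(j)\int P_\lambda(t-1)\,d\mu_1 .
$$

Suppose $\tau<t\le R'\tau$. The last integral is at least $1/(C\tau^2)$, because a Gamma$(t)$ variable lies in $[\tau,2R'\tau]$ with probability bounded away from zero. Also $\sum_j(b_+-b_-)^2/\bar b\le4$ for large $\tau$. In part (a), this follows from $\bar b=(b_++b_-)/2$. In part (b), the sum is at most $2(1+4/\tau^2)^x$.

Bound $(\sqrt{\iota_+}-\sqrt{\iota_-})^2$ by $(\iota_+-\iota_-)^2/\min(\iota_+,\iota_-)$ when $t\le R'\tau$, and by $|\iota_+-\iota_-|$ otherwise. Summing over all marks gives
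$$
\mathsf H^2:=\sum(\sqrt{\iota_+}-\sqrt{\iota_-})^2
\le Cn\Big\{\tau^2\sum_{t\ge\tau}\Delta(t)^2+\sum_{t\ge R'\tau-1}|\Delta(t)|\Big\}
\le Cn\tau^2e^{-c'\tau}\to0 .
$$
The Hellinger affinity of the two Poisson processes is $e^{-\mathsf H^2/2}$. Their total variation distance therefore tends to zero.

### C.4 Conclusion

Put $\delta_n=2\kappa d$. Every real $x$ satisfies $\min(|x-1|,2)+\min(|x+1|,2)\ge2$. Apply this to $x=\hat\delta/\delta_n$, and use (11) and Section C.3. This gives
$$
\mathcal R_n\ge(1-o(1))\,\delta_n .
$$
Under either hypothesis, a uniformly valid interval comes within $o(\delta_n)$ of both $\delta_n$ and $-\delta_n$ with probability at least $1-2\alpha-o(1)$. Hence
$$
\mathcal L_n\ge2(1-2\alpha-o(1))\,\delta_n .
$$
In part (a), $\delta_n\to1$, and the estimator $0$ shows that $\mathcal R_n\le1$. In part (b), $\delta_n\ge n^{-(\Gamma(c,\ell')+\varepsilon)/c-o(1)}$. Letting $\eta,\varepsilon\to0$ and using Lemma A.1 completes the proof of Theorem 1. ∎

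## Appendix D: Remaining Proofs

### D.1 Proof of Proposition 2

Fix $\ell'>\ell$. Take one geolocation and an even number $K\sim N/(\ell'\tau)$ of equally likely surnames. Half have $e_s=1$ and half have $e_s=0$. Let $Y$ given $S$ be Bernoulli with mean $1/4+e_S/2$. No surname is rare for large $n$, and $\delta=1/2$. Let $v=\Pr(\operatorname{Bin}(N,1/K)<\tau)$ be the probability that a surname is unlisted.

If $\ell<1$, choose $\ell'<1$. Then $v\to1$, and the race-1 share of the "Other" row tends to $1/2$. The weighting estimator therefore tends to zero in probability.

If $\ell<\ell_B$, choose $\max(\ell,1)<\ell'<\ell_B$. Stirling's formula gives $v=e^{-(I(\ell')+o(1))\tau}$, so $v\to0$ and $v\sqrt n\to\infty$. The listing indicators are negatively correlated and $K/n\to\infty$. So the unlisted fraction of each race is $v+o_P(n^{-1/2})$.

In any bootstrap draw, each listed surname receives its correct probability, zero or one. All unlisted surnames receive a common value $f\in[0,1]$. The resampled primary frequencies of listing status, race and outcome are within $O_P(n^{-1/2})$ of their population values. Thus, uniformly in $f$,
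$$
\hat\delta^*=\frac12-\frac{vf/4}{(1-v)/2+vf}-\frac{v(1-f)/4}{(1-v)/2+v(1-f)}+O_P(n^{-1/2})
\le\frac12-\frac v4+O_P(n^{-1/2}).
$$
So $\Pr(\hat\delta^*\ge\delta)\to0$, jointly over the data and the draw. By Markov's inequality, the fraction of draws at or above $\delta$ tends to zero in probability. The percentile interval therefore lies below $\delta$ with probability tending to one. ∎

### D.2 Proof of Corollary 3

Fix $k\in(0,1)$ and let $c\to0$. Since $\varphi+\sin\varphi\cos\varphi=\pi/2+O(\cos^3\varphi)$, equation (2) gives $\cos\varphi=\tfrac12(1-k)\sqrt c\,\{1+O(c)\}$. Consequently,
$$
\sqrt{\ell_k}=1+\frac{(2k-1)\sqrt c}{\pi}+O(c),\qquad \psi=\arcsin\sqrt k+O(c).
$$
The logarithm in (3) equals $2\operatorname{artanh}(\tan\psi/\tan\varphi)=\sqrt{ck(1-k)}+O(c^{3/2})$. Therefore
$$
\frac{\rho_k}{c}\to\frac1\pi\Big\{\arcsin\sqrt k+(2k-1)\sqrt{k(1-k)}\Big\}=\frac1\pi\int_{-1}^{2k-1}\sqrt{1-t^2}\,dt .
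$$
Now bracket $x$ between nearby values of $2k-1$, and use that $\gamma$ is nondecreasing in $\ell$. At the endpoints $x=\pm1$, use also $0\le\gamma\le1/2$. ∎
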